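# Train, then Match: Optimal Simple Regret for Choosing a Training Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can sample from $K$ training distributions and must perform well on an unknown mixture of them, which it observes only through values of the validation loss. For smooth, $\mu$-strongly convex losses and a budget of $\Lambda$ stochastic gradients, Faw et al. bounded the simple regret of the selected mixture by roughly $\Lambda^{-c}$. We show that their exponent is at most $1/(4(K-1))$ on every instance. We then give an algorithm with simple regret $O(\mathcal GK\log(K/\delta)/(\mu\Lambda))$ at confidence $1-\delta$, where $\mathcal G$ bounds the squared gradient norm at the optimum. The condition number affects only a burn-in budget. The returned model has smaller excess loss still, of order $\frac{\mathcal G}{\mu}(1/\Lambda+K^2\log^2(K/\delta)/\Lambda^2)$. For $\delta\le\min\{1/K,1/8\}$, both rates are minimax optimal up to absolute constants.

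## 1 Introduction

Training data often come from several populations, and a model is deployed on a population that combines them in unknown proportions. Faw, Sen, Shanmugam, Caramanis and Shakkottai [1] asked how to choose a training mixture when the target is available only for evaluating trained models. Their algorithm, Mix&Match, runs an optimistic tree search over the simplex and scores each cell by stochastic gradient descent (SGD). Their main theorem bounds its simple regret after $\Lambda$ SGD iterations in terms of a near-optimality dimension.

That dimension is always at least $4(K-1)$ (Proposition 1), so the theorem needs a budget of $\varepsilon^{-\Omega(K)}$ to certify regret $\varepsilon$. We avoid searching the simplex. We first train a good model, and then find a mixture that reproduces it.

We make three contributions.

**(i) Optimal simple regret.** After a burn-in that is nearly linear in $K$, we obtain regret $O(\mathcal GK\log(K/\delta)/(\mu\Lambda))$ (Theorem 4), and we prove a lower bound (Theorem 5). At the confidence level $1-\Lambda^{-3}$ used in [1], the minimax regret is therefore
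$$\Theta\Big(\frac{\mathcal G K\log\Lambda}{\mu\Lambda}\Big),$$
with constants independent of the dimension and the condition number.

**(ii) The model is easier to learn than the mixture.** We also determine the optimal excess loss of the returned model. Once $\Lambda\ge K^2\log^2(K/\delta)$, it is of order $\mathcal G/(\mu\Lambda)$. This is the best rate possible even for a learner that is told the true mixture.

**(iii) Few validation queries suffice.** The optimal regret can be attained with a number of validation queries that is nearly linear in $K$ and logarithmic in $\Lambda$. Any algorithm with vanishing regret needs $\Omega(K)$ queries.

## 2 Related Work

The closest work is [1], and we know of no later improvement of its regret bound in the same model. Mansour et al. [2] study the statistical cost of a finite target sample, using a cover of the simplex of size exponential in $K$. Roy, So and Ma [3] find stationary points of general objectives over Pareto sets. Das et al. [4] obtain $\tilde O(\Lambda^{-1/2})$ optimization error for mixture weights from exact gradients. They assume that the objective is convex in the weights, and they use validation gradients and Hessian approximations. We need none of these.

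For the model alone, the closest result is MeritFed [5]. It takes a gradient from every source at every step and combines them so as to minimize validation loss. When just one source equals the target, its bound with a tuned step size is $\tilde O(\kappa K\mathcal G/(\mu\Lambda))$, where $\kappa$ is the condition number. It gives no guarantee for a mixture. We remove both $K$ and $\kappa$ from the leading term. Our uniform gradient estimator is a variant of the MeritFed aggregation step.

Several other ingredients are borrowed. Graves et al. [6] choose training tasks with a bandit rewarded by progress on a target loss, and Zeno++ [7] rejects updates by a validation test. Our sampling rule is a form of Exp3 [8], run in stages as in [9]. Our variance reduction follows streaming SVRG [10, 11]. Reweighting sources against a reference model appears in DoReMi [12], and our reweighting step is of Frank–Wolfe type [13]. The lower bound for mixtures adapts the change-of-measure argument for best-arm identification [14].

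## 3 Problem Setting and Model

### 3.1 Data model

There are $K\ge2$ training distributions $p_1,\dots,p_K$, from which the learner draws independent samples. Let $\triangle$ be the probability simplex in $\mathbb R^K$, and let $p^{(\alpha)}=\sum_i\alpha_ip_i$.

**Assumption 1.** The validation distribution is $p^{(\alpha^*)}$ for an unknown $\alpha^*\in\triangle$.

This follows from the two distributional assumptions of [1].

### 3.2 Loss function model

A model $w\in\mathbb R^m$ has loss $f(w;z)$ on a sample $z$. Let $F_i(w)=\mathbb E_{z\sim p_i}f(w;z)$, and let $w^*(\alpha)$ minimize $\sum_i\alpha_iF_i$. The validation loss is $F=\sum_i\alpha_i^*F_i$. We write $w^*=w^*(\alpha^*)$ and $\mathcal E(w)=F(w)-F(w^*)$.

**Assumption 2.** Every $\nabla f(\cdot;z)$ is $\beta$-Lipschitz, and every $F_i$ is $\mu$-strongly convex. We set $\kappa=\beta/\mu$.

**Assumption 3.** For some $\mathcal G>0$, every sample $z$ satisfies $\|\nabla f(w^*;z)\|^2\le\mathcal G$.

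Faw et al. also require convex sample losses, Lipschitz averaged losses, and a gradient bound at every $w^*(\alpha)$. We use none of these. The learner knows $\mu,\beta,\mathcal G$, an initial model $w_0$, and a bound $\Delta_0\ge\mathcal E(w_0)$.

## 4 Problem Formulation

The learner has an oracle for values of $F$. It returns a mixture $\hat\alpha$ and a model $\hat w$. As in [1], the **simple regret** is
$$R(\hat\alpha)=F(w^*(\hat\alpha))-\min_{\alpha\in\triangle}F(w^*(\alpha))=\mathcal E(w^*(\hat\alpha)).$$

Evaluating $\nabla f(w;z)$ at one point and one sample costs one unit, the price of an SGD iteration. A validation query also costs one unit. The total cost may not exceed $\Lambda$. Other computation is not charged; ours consists of vector arithmetic and convex programs in $K$ variables.

**Remark 1 (Which models are queried).** In [1], a model may be queried after at least one SGD iteration, with warm starts allowed. All our query points lie in $w_0$ plus the span of the training gradients computed so far. Our procedures tolerate sufficiently small oracle errors, so each query can be placed one very short SGD iteration after the intended point. Under a narrower reading, every queried model must be reached from $w_0$ by single-sample SGD steps alone. Corollary 1 obeys that rule and loses only powers of $\kappa$.

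Throughout, $\delta\in(0,1/2]$, $\ell=\log(K/\delta)$, and $O(\cdot)$ hides absolute constants only.

## 5 Algorithm

**Rejecting bad steps makes source selection cheap.** Let a bandit choose the source for each SGD step, and undo any step that raises the validation loss. Progress is then nonnegative, so it is enough to collect a constant fraction of the progress of the best source. *This costs an additive $O(K\ell)$ in normalized reward, in place of the usual $\sqrt{KT}$ regret over $T$ steps.*

> **Algorithm 1: Monotone$(\varepsilon,\delta)$**
>
> Set $w=w_0$ and $J=\max\{0,\lceil\log_2(\Delta_0/\varepsilon)\rceil\}$. For $j=J-1,\dots,0$:
>
> 1. Set $\Delta=2^j\varepsilon$, $\;N=\frac12\sqrt{\kappa\mathcal G/(\mu\Delta)}+\kappa^{3/2}$, $\;\eta=1/(4\mu N^2)$, and $q_1=\dots=q_K=1$.
> 2. Repeat $T=\lceil16N^2+32NK(\ell+j+1)\rceil$ times:
>    - Draw $i$ with probability $\pi_i=\frac{q_i}{2\sum_kq_k}+\frac1{2K}$. Draw $z\sim p_i$ and set $w'=w-\eta\nabla f(w;z)$.
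>    - Obtain a number $d$ with $0\le F(w)-F(w')-d\le\Delta/(8N^2)$.
>    - If $d>0$, set $w\leftarrow w'$ and $q_i\leftarrow q_i\big(1+\frac{Nd}{2K\Delta\pi_i}\big)$.
>
> Return $w$.

**Training gradients can reconstruct the validation gradient.** Let $\varphi(z)$ be either $\nabla f(x;z)$ or $\nabla f(x;z)-\nabla f(a;z)$, and let $\bar\varphi$ be its mean under the validation distribution. Since
$$\Big|\frac{F(x)-F(x-\tau y)}{\tau}-\langle\nabla F(x),y\rangle\Big|\le\frac{\beta\tau}2\|y\|^2,\tag{1}$$
four queries give $\langle\bar\varphi,y\rangle$ to any desired accuracy. Given a bound $\|\varphi\|\le B$ and an accuracy $\rho\le B$, the routine **Estimate** approximates $\bar\varphi$ in one of two ways.

- *Adaptive.* Run Algorithm 1 from $y=0$ on the loss $\frac12\|y-\varphi(z)\|^2$, with $(\mu,\beta,\mathcal G,\Delta_0,\varepsilon)=(1,1,4B^2,B^2/2,\rho^2/2)$.
- *Uniform.* Let $\hat\varphi_i$ average $\varphi$ over $\lceil16(B/\rho)^2\log(2/\delta)\rceil$ samples from $p_i$. Measure $c_i$ within $\rho^2/8$ of $\langle\bar\varphi,\hat\varphi_i\rangle$. Return $\sum_i\alpha_i\hat\varphi_i$, where $\alpha\in\triangle$ minimizes $\frac12\|\sum_i\alpha_i\hat\varphi_i\|^2-\sum_i\alpha_ic_i$.

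The routine **Descend**$(\Phi,a,\rho)$ minimizes a $\beta'$-smooth function $\Phi$, starting from $x=a$. At each iterate it obtains $\tilde g$ within $\rho$ of $\nabla\Phi(x)$. It returns $x$ if $\|\tilde g\|\le3\rho$, and otherwise moves to $x-\tilde g/\beta'$. *Gradient differences are cheap to estimate, so one expensive estimate suffices to halve the gradient norm.*

> **Algorithm 2: Train$(\sigma,\delta)$**
>
> Set $a=w_0$ and $J=\max\{0,\lceil\log_2(\sqrt{2\beta\Delta_0}/\sigma)\rceil\}$. For $j=J,\dots,1$, with $\Gamma=2^j\sigma$:
>
> 1. Estimate $\nabla F(a)$ to accuracy $\Gamma/16$, using $B=\sqrt{\mathcal G}+\kappa\Gamma$.
> 2. Run Descend$(F,a,\Gamma/8)$. At each iterate $x$, add to the estimate from step 1 a fresh estimate of $\nabla F(x)-\nabla F(a)$, with accuracy $\Gamma/16$ and $B=2\kappa\Gamma$.
> 3. Replace $a$ by the result.
>
> Return $a$.

**A good mixture must also have the right curvature.** Given a good model $a$, we could return any mixture whose gradient at $a$ is small. This can lose a factor $\kappa$, because that mixture may be flat in a direction where $F$ is steep. Define
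$$g_i=\nabla F_i(a),\qquad D_i(u)=F_i(u)-F_i(a)-\langle g_i,u-a\rangle .$$
For a weight vector $A$, write $g_A=\sum_iA_ig_i$ and $D_A=\sum_iA_iD_i$, and set $D=D_{\alpha^*}$. *We repeatedly add the plausible mixture whose loss curves upward most at the current solution.*

**Subtracting the validation loss protects against noise.** We begin with weights $A_0\ge\alpha^*/K$, so that $D_{A_0}-D/K$ is still strongly convex. We then work with this reduced objective, while the mixture we return has no such subtraction. *A gradient error $e$ then costs $K\|e\|^2/\mu$ in validation loss, whatever the value of $\kappa$.*

> **Algorithm 3: Match$(a,\sigma,\delta)$**
>
> Set $S=\sqrt{\mathcal G}+\kappa\sigma$, $\;n=\lceil16(S/\sigma)^2\log(16K/\delta)\rceil$, $\;M=\lceil16\kappa\rceil$, and $b=\lceil Kn/M\rceil$.
>
> 1. Let $\hat g_i$ average $n$ gradients at $a$ from $p_i$. Set $\mathcal C=\{\alpha\in\triangle:\|\sum_i\alpha_i\hat g_i\|\le2\sigma\}$.
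> 2. For each $i$, choose a point of $\mathcal C$ with the largest $i$th coordinate. Let $A_0$ be the average of these $K$ points. Let $Y_0$ average $Kn$ fresh gradients at $a$ from $p^{(A_0)}$.
> 3. For $j=0,\dots,M-1$:
>    - Set $\Phi_j(u)=\langle Y_j,u-a\rangle+D_{A_j}(u)-D(u)/K$ and $u_j=\text{Descend}(\Phi_j,a,\sigma/(4\sqrt M))$.
>    - Estimate every $D_i(u_j)$ by $\hat D_{j,i}$, to accuracy $\sigma^2/\mu$.
>    - Let $v_j$ maximize $\sum_i\alpha_i\hat D_{j,i}$ over $\alpha\in\mathcal C$, with maximum value $\chi_j$.
>    - Let $y_j$ average $b$ fresh gradients at $a$ from $p^{(v_j)}$. Set $A_{j+1}=A_j+v_j/M$ and $Y_{j+1}=Y_j+y_j/M$.
> 4. Return $\hat\alpha=A_k/\|A_k\|_1$, where $k$ minimizes $\chi_k$.

Appendix D describes the estimates in step 3. The proofs assign confidence levels to the subroutine calls. A run halts with an arbitrary output if $\mathcal C$ is empty, or if Descend exceeds the radius or step bound of Lemma 2 in Appendix C. These events are included in the failure probabilities below.

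## 6 Theoretical Results

Assumptions 1–3 hold throughout. The proofs are in the appendices.

### 6.1 The number of sources enters only a lower-order term

**Theorem 1.** With probability at least $1-\delta$, Algorithm 1 returns $w$ with $\mathcal E(w)\le\varepsilon$. Its cost is
$$O\Big(\frac{\kappa\mathcal G}{\mu\varepsilon}+K\ell\sqrt{\frac{\kappa\mathcal G}{\mu\varepsilon}}+\kappa^3J+\kappa^{3/2}KJ(\ell+J)\Big).$$

Estimate applies this theorem to a problem with condition number one. That is how $\kappa$ leaves the leading terms.

**Theorem 2.** Let $H=\log\big(\frac{K\kappa}\delta(2+\beta\Delta_0/\sigma^2)\big)$. With probability at least $1-\delta$, Algorithm 2 returns $a$ with $\|\nabla F(a)\|\le\sigma$.

- With adaptive estimates, its cost is $O(\mathcal G/\sigma^2+K\ell\sqrt{\mathcal G}/\sigma+K\kappa^4H^2)$.
- With uniform estimates, its cost is $O(K\ell\mathcal G/\sigma^2+K\kappa^4H^2)$, and it makes $O(K\kappa^2H)$ queries.

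### 6.2 A good model yields a good mixture

**Theorem 3.** Suppose $\|\nabla F(a)\|\le\sigma$. With probability at least $1-\delta$, Algorithm 3 returns $\hat\alpha$ with $R(\hat\alpha)\le702\,\sigma^2/\mu$. Its cost is
$$O\big(K\ell\mathcal G/\sigma^2+K\kappa^5\log^2(K\kappa/\delta)\big),$$
and it makes $O(K\kappa^2\log(2\kappa))$ queries.

### 6.3 Putting it together: optimal simple regret

**Theorem 4 (Main result).** Let $L=\log\big(\frac{K\kappa\Lambda}{\delta}(2+\mu\Delta_0/\mathcal G)\big)$. There is an absolute constant $C$ such that the following hold whenever $\Lambda\ge CK\kappa^5L^2$.

(a) Adaptive Train followed by Match, with the parameters in Appendix E, costs at most $\Lambda$. With probability at least $1-\delta$, it returns $\hat\alpha$ and $\hat w$ with
$$R(\hat\alpha)\le C\,\frac{\mathcal G}{\mu}\cdot\frac{K\log(K/\delta)}{\Lambda},\qquad 
\mathcal E(\hat w)\le C\,\frac{\mathcal G}{\mu}\Big(\frac1\Lambda+\frac{K^2\log^2(K/\delta)}{\Lambda^2}\Big).$$

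(b) With uniform Train, the same cost and regret bounds hold, and at most $CK\kappa^2L$ validation queries are made.

**Corollary 1 (Plain SGD models).** Under the same condition on $\Lambda$, there is an algorithm of cost at most $\Lambda$ that uses each sample once and queries only models reached from $w_0$ by single-sample SGD steps. With probability at least $1-\delta$, it achieves
$$R(\hat\alpha)=O\Big(\frac{\kappa\mathcal G}{\mu}\cdot\frac{K\ell+\kappa^2}{\Lambda}\Big),\qquad
\mathcal E(\hat w)=O\Big(\frac{\kappa\mathcal G}{\mu}\Big(\frac1\Lambda+\frac{K^2\ell^2}{\Lambda^2}\Big)\Big).$$

The next statement compares these rates with the earlier guarantee. It concerns the bound proved in [1], and makes no claim about how Mix&Match performs in practice.

**Proposition 1.** Take the simplex bisection and the parameters $(\nu_2,\rho_2)$ of [1]. On every instance, the near-optimality dimension is at least $4(K-1)$. The regret bound of [1, Theorem 3] is at least $c\,\Lambda^{-1/(4(K-1))}$, for some $c>0$ independent of $\Lambda$.

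### 6.4 The rates cannot be improved

The lower bounds allow a stronger learner, which knows $f$, sees its samples in full, and may query $F$ anywhere.

**Theorem 5.** Let $\delta\le1/8$ and $\theta=\min\{\frac12,\frac{K\log(1/\delta)}{8\Lambda}\}$. For every algorithm that draws at most $\Lambda$ samples, each of the following holds on some instance with $\beta=\mu$, $w_0=0$ and $\mathcal E(w_0)\le\mathcal G/(8\mu)$.

(a) With any number of queries, $\Pr\big(R(\hat\alpha)\ge\frac{\mathcal G\theta}{32\mu}\big)>\delta$.

(b) With at most $\Lambda$ queries, $\Pr\big(\mathcal E(\hat w)\ge\frac{\mathcal G}{64\mu}\max\{\frac1\Lambda,\theta^2\}\big)>\delta$. The term $1/\Lambda$ remains even if $\alpha^*$ is revealed.

(c) With at most $(K-1)/4$ queries, $\Pr\big(R(\hat\alpha)\ge\frac{\mathcal G}{16\mu K^2}\big)\ge\frac14$, however large $\Lambda$ is.

These instances belong to the problem class for every $\kappa\ge1$ and $\Delta_0\ge\mathcal G/(8\mu)$. If also $\delta\le1/K$, then $\ell\le2\log(1/\delta)$, so both bounds in Theorem 4(a) are optimal up to absolute constants.

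**Remark 2 (What remains open).** For constant $\delta$, the regret bounds differ by a factor $\log K$. We have not optimized the power of $\kappa$ in the burn-in. As in [1], the oracle reports the population validation loss, and we do not treat finite validation sets.

## Appendix A. Standard Facts

If $\Phi$ is $\mu'$-strongly convex and $\beta'$-smooth with minimizer $x^*$, then
$$\max\Big\{\frac{\mu'}2\|x-x^*\|^2,\ \frac{\|\nabla\Phi(x)\|^2}{2\beta'}\Big\}\le\Phi(x)-\Phi(x^*)\le\frac{\|\nabla\Phi(x)\|^2}{2\mu'}.\tag{2}$$
In particular, $\|x-x^*\|\le\|\nabla\Phi(x)\|/\mu'$. Assumptions 2 and 3 therefore give
$$\|\nabla f(w;z)\|\le\sqrt{\mathcal G}+\beta\|w-w^*\|\le\sqrt{\mathcal G}+\kappa\|\nabla F(w)\|.\tag{3}$$

We use Pinelis's inequality [15, Theorem 3.5]. If $(Z_t)$ is a martingale in a Euclidean space with $Z_0=0$ and $\|Z_t-Z_{t-1}\|\le c_t$ for constants $c_t$, then
$$\Pr\Big(\max_t\|Z_t\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_tc_t^2}\Big).\tag{4}$$

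## Appendix B. Monotone SGD with Bandit Sampling

**Proof of Theorem 1.** Suppose stage $j$ begins with $\mathcal E(w)\le2\Delta$. We show that it ends with $\mathcal E(w)\le\Delta$, except with probability $\delta_j=2^{-j-1}\delta$.

*Rewards are bounded.* Accepted steps lower $F$, so $\mathcal E(w)\le2\Delta$ throughout the stage. By (2) and (3),
$$\|\nabla F(w)\|\le2\sqrt{\beta\Delta},\qquad\|\nabla f(w;z)\|\le S:=\sqrt{\mathcal G}+2\beta\sqrt{\Delta/\mu}=2\mu N\sqrt{\Delta/\beta}.$$
Convexity gives $d\le F(w)-F(w')\le2\eta S\sqrt{\beta\Delta}=\Delta/N$. Hence the reward $s_t=N\max\{d,0\}/\Delta$ at step $t$ lies in $[0,1]$. Let $m_{t,i}$ be its conditional mean, given the past and the choice of source $i$.

*The true mixture earns a steady reward.* Suppose $\mathcal E(w)>\Delta$ at step $t$, so that $\|\nabla F(w)\|^2\ge2\mu\Delta$. Since $\beta\eta S^2=\mu\Delta$, smoothness gives
$$\mathbb E_{z\sim p^{(\alpha^*)}}[F(w)-F(w')]\ge\eta\|\nabla F(w)\|^2-\tfrac12\beta\eta^2S^2\ge\tfrac32\eta\mu\Delta .$$
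The error allowed in $d$ is $\Delta/(8N^2)=\eta\mu\Delta/2$. Therefore
$$\sum_i\alpha_i^*m_{t,i}\ge N\eta\mu=\frac1{4N}.\tag{5}$$

*The bandit collects a constant fraction of it.* Let $q_{t,i}$ be the weight after $t$ steps. The chosen weight is multiplied by $1+s_t/(2K\pi_i)$, and its share of the total weight is at most $2\pi_i$. The total thus grows by a factor of at most $1+s_t/K$, and
$$\log q_{T,i}\le\log K+\frac1K\sum_ts_t\quad\text{for all }i.\tag{6}$$
Next, $s_t/(2K\pi_i)\le1$, and $1/(1+y)\le1-y/2$ on $[0,1]$. Hence
$$\mathbb E\Big[\frac{q_{t-1,i}}{q_{t,i}}\,\Big|\,\text{past}\Big]\le1-\frac{m_{t,i}}{4K}\le e^{-m_{t,i}/(4K)}.$$
So $q_{t,i}^{-1}\exp\big(\sum_{t'\le t}m_{t',i}/(4K)\big)$ is a nonnegative supermartingale starting at one. By Markov's inequality and a union bound, with probability at least $1-\delta_j$ its final value is at most $K/\delta_j$ for every $i$. On this event, (6) gives
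$$\max_i\sum_tm_{t,i}\le4\sum_ts_t+4K\log\frac{K^2}{\delta_j}\le4\sum_ts_t+8K(\ell+j+1).\tag{7}$$

*Conclusion.* Suppose the stage ends with $\mathcal E(w)>\Delta$. Then (5) holds at every step. Also, $F$ has fallen by less than $\Delta$, so $\sum_ts_t<N$. Now (7) would imply $T/(4N)<4N+8K(\ell+j+1)$, contrary to the choice of $T$.

Finally, $\sum_j\delta_j\le\delta$, and summing $T$ over the stages gives the stated cost. ∎

## Appendix C. Training with Reconstructed Gradients

**Lemma 1.** With probability at least $1-\delta$, Estimate returns a vector within $\rho$ of $\bar\varphi$. The adaptive version costs $O(B^2/\rho^2+K\ell B/\rho)$. The uniform version costs $O(K\ell B^2/\rho^2)$ and makes $O(K)$ queries.

*Proof.* In the adaptive version, the auxiliary loss satisfies Assumptions 1–3 with the listed parameters, and its excess validation loss is $\frac12\|y-\bar\varphi\|^2$. The decrease from $y$ to $y'$ is
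$$\tfrac12\|y\|^2-\tfrac12\|y'\|^2-\langle\bar\varphi,y-y'\rangle.$$
By (1), we can measure this to within half the tolerance of Algorithm 1. Subtracting half the tolerance gives a valid $d$. Theorem 1 now applies, with $J=\lceil2\log_2(B/\rho)\rceil$ and $J(\ell+J)=O(\ell B/\rho)$.

In the uniform version, let $n$ be the sample size per source. The vector $\sum_i\alpha_i^*\hat\varphi_i-\bar\varphi$ is a sum of independent centered terms, with $n$ terms of norm at most $2B\alpha_i^*/n$ for each $i$. By (4), its squared norm exceeds $\rho^2/2$ with probability at most $2e^{-n\rho^2/(16B^2)}\le\delta$. Up to an additive constant, the minimized objective is within $\rho^2/8$ of $\frac12\|\sum_i\alpha_i\hat\varphi_i-\bar\varphi\|^2$. Comparing the minimizer with $\alpha^*$ bounds the squared error by $\rho^2/2+\rho^2/2$. ∎

**Lemma 2.** Let $\Phi$ be $\mu'$-strongly convex and $\beta'$-smooth, with $\kappa'=\beta'/\mu'$. Suppose $\|\nabla\Phi(a)\|\le\Gamma$ and $\rho\le\Gamma$. As long as its estimates are accurate, Descend stays within $2\Gamma/\mu'$ of $a$. It stops after $O(\kappa'\log(2\kappa'\Gamma/\rho))$ estimates, at a point with $\|\nabla\Phi\|\le4\rho$.

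*Proof.* The last bound follows from the stopping rule. If a step is taken from $x$, then $\|\nabla\Phi(x)\|>2\rho$. By smoothness and (2), the step lowers $\Phi$ by at least
$$\frac{\|\nabla\Phi(x)\|^2-\|\tilde g-\nabla\Phi(x)\|^2}{2\beta'}\ge\frac{3\|\nabla\Phi(x)\|^2}{8\beta'}\ge\frac{3}{4\kappa'}\big(\Phi(x)-\min\Phi\big).$$
The gap starts at no more than $\Gamma^2/(2\mu')$, and exceeds $2\rho^2/\beta'$ whenever a step is taken. This bounds the number of steps. Every iterate satisfies
$$0\ge\Phi(x)-\Phi(a)\ge-\Gamma\|x-a\|+\tfrac{\mu'}2\|x-a\|^2,$$
which gives the radius. ∎

**Proof of Theorem 2.** We show by induction that each round begins with $\|\nabla F(a)\|\le\Gamma$. For the first round this follows from (2).

Given this bound, (3) justifies the value of $B$ in step 1. By Lemma 2, the iterates stay within $2\Gamma/\mu$ of $a$, which justifies $B=2\kappa\Gamma$ in step 2. Descend stops after $O(\kappa\log(2\kappa))=O(\kappa^2)$ estimates, with $\|\nabla F\|\le\Gamma/2$. This completes the induction.

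Give the call in step 1 of round $j$ failure probability $2^{-j-1}\delta$. In that call, $B/\rho=16(2^{-j}\sqrt{\mathcal G}/\sigma+\kappa)$, and the logarithmic factor is at most $\ell+j+1$. Since $J=O(H)$, summing the costs from Lemma 1 gives the stated leading terms plus $O(K\kappa^2H^2)$.

Divide the remaining failure probability $\delta/2$ equally among the $O(\kappa^2H)$ calls in step 2. Each has $B/\rho=32\kappa$ and costs $O(K\kappa^2H)$. With uniform estimates, every call makes $O(K)$ queries. ∎

## Appendix D. From a Model to a Mixture

**Proof of Theorem 3.** Write $r=\sigma/\mu$ and $\varepsilon=\sigma^2/\mu$. By (3), every sample gradient at $a$ has norm at most $S$. Define
$$\xi_j=y_j-g_{v_j},\qquad e_j=Y_j-g_{A_j}.$$
We run Descend with $(\mu',\beta',\Gamma)=(\mu/2,2\beta,7\sigma)$. Its halting rule ensures that $\|u_j-a\|\le28r$. If the run halts, set all later martingale increments to zero.

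*Step 1: concentration at $a$.* Let $\zeta=\exp(-n\sigma^2/(16S^2))\le\delta/(16K)$, and note that $Mb\ge Kn$. We use four events.

- **(E1)** $\|\hat g_i-g_i\|\le\sigma$ for all $i$. By (4), this fails with probability at most $2K\zeta$.
- **(E2)** $\|e_j\|\le\sigma/\sqrt K$ for all $j\le M$. Each sampling mixture is fixed before its samples are drawn. The $e_j$ are therefore values of a martingale with $Kn$ increments bounded by $2S/(Kn)$ and $Mb$ increments bounded by $2S/(Mb)$. The squared bounds sum to at most $8S^2/(Kn)$, so the failure probability is at most $2\zeta$.
- **(E3)** $|\frac1M\sum_j\langle\xi_j,u_j-a\rangle|\le28\varepsilon$. The point $u_j$ is fixed before $y_j$ is drawn, so this sum is a martingale with $Mb$ increments bounded by $56Sr/(Mb)$. The failure probability is at most $2\zeta$.
- **(E4)** $\sum_j\|\xi_j\|^2\le M^2\sigma^2$. Put $X_j=b\|\xi_j\|^2/(16S^2)$. By (4), $\Pr(X_j\ge t)\le2e^{-2t}$, so $\mathbb Ee^{X_j}\le3$. Convexity gives $\mathbb E\exp(\frac1M\sum_jX_j)\le3$. By Markov's inequality, the failure probability is at most $3\zeta$.

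The total failure probability is at most $(2K+7)\zeta\le\delta/2$.

*Step 2: auxiliary estimates and cost.* We have
$$\nabla\Phi_j(x)=Y_j+\nabla D_{A_j}(x)-\nabla D(x)/K.$$
For $\|x-a\|\le28r$, the vector $\varphi(z)=\nabla f(x;z)-\nabla f(a;z)$ has norm at most $28\kappa\sigma$. We estimate $\nabla D_{A_j}(x)$ by a sample mean of $\varphi$ under the mixture $A_j/\|A_j\|_1$, multiplied by $\|A_j\|_1\le2$. We estimate $\nabla D(x)=\bar\varphi$ by uniform Estimate.

By (4) and Lemma 1, accuracy $\sigma/(8\sqrt M)$ for both, at failure probability $\delta'$, costs $O(K\kappa^3\log(K/\delta'))$ and takes $O(K)$ queries. By Lemma 2, the $M$ rounds need $O(\kappa^2\log(2\kappa))$ such estimates in total.

To estimate $D_i(u_j)$, draw $z\sim p_i$ and $t$ uniform on $[0,1]$. The quantity
$$\langle\nabla f(a+t(u_j-a);z)-\nabla f(a;z),\,u_j-a\rangle$$
has mean $D_i(u_j)$ and magnitude at most $784\kappa\varepsilon$. Thus $O(\kappa^2\log(1/\delta'))$ draws give accuracy $\varepsilon$. There are $KM$ of these estimates.

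Divide failure probability $\delta/2$ equally among all auxiliary estimates. The samples used in Step 1 number at most $3Kn+M=O(K\ell(\mathcal G/\sigma^2+\kappa^2))$. This proves the cost and query bounds. From now on, assume that (E1)–(E4) hold and that all auxiliary estimates are accurate.

*Step 3: the run does not halt.* Since $\|g_{\alpha^*}\|=\|\nabla F(a)\|\le\sigma$, (E1) gives
$$\alpha^*\in\mathcal C,\qquad\|g_\alpha\|\le3\sigma\ \text{ and }\ \|w^*(\alpha)-a\|\le3r\quad\text{for all }\alpha\in\mathcal C.\tag{8}$$
The $i$th coordinate of $A_0$ is at least $\frac1K\max_{\alpha\in\mathcal C}\alpha_i\ge\alpha_i^*/K$. So for $0\le j\le M$, the vector $A_j-\alpha^*/K$ is nonnegative, with total mass $1+j/M-1/K\in[\frac12,2]$. Hence $\Phi_j$, defined by the same formula for $j=M$, is $\mu/2$-strongly convex and $2\beta$-smooth.

The set $\mathcal C$ is convex, so $A_j/\|A_j\|_1\in\mathcal C$. With (E2), this gives $\|\nabla\Phi_j(a)\|=\|Y_j\|\le7\sigma$. Lemma 2 therefore applies in every round, and
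$$\|\nabla\Phi_j(u_j)\|\le\sigma/\sqrt M.\tag{9}$$

*Step 4: the selected round has small $D(u_k)$.* We have
$$\Phi_{j+1}(u)=\Phi_j(u)+\tfrac1M\big(\langle y_j,u-a\rangle+D_{v_j}(u)\big).$$
The function $D_{v_j}$ is $\beta$-smooth with minimum zero, so $\|\nabla D_{v_j}\|^2\le2\beta D_{v_j}$. Write $y_j=g_{v_j}+\xi_j$, so that $\nabla\Phi_{j+1}(u_j)$ is a sum of four vectors. By (8) and (9),
$$\|\nabla\Phi_{j+1}(u_j)\|^2\le4\Big(\frac{\sigma^2}M+\frac{9\sigma^2+\|\xi_j\|^2+2\beta D_{v_j}(u_j)}{M^2}\Big).$$
By (2), $\min\Phi_{j+1}\ge\Phi_{j+1}(u_j)-\|\nabla\Phi_{j+1}(u_j)\|^2/\mu$. Since $8\kappa/M\le1/2$, it follows that
$$\min\Phi_{j+1}\ge\min\Phi_j+\frac{D_{v_j}(u_j)}{2M}+\frac{\langle y_j,u_j-a\rangle}M-\frac4\mu\Big(\frac{\sigma^2}M+\frac{9\sigma^2+\|\xi_j\|^2}{M^2}\Big).$$

Sum this over $j<M$. We have $\min\Phi_M\le\Phi_M(a)=0$ and $\min\Phi_0\ge-\|Y_0\|^2/\mu\ge-49\varepsilon$. By (8) and (E3), the inner products contribute at least $-84\varepsilon-28\varepsilon$. By (E4), the last terms contribute at least $-12\varepsilon$. Thus
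$$\frac1M\sum_{j<M}D_{v_j}(u_j)\le346\varepsilon.$$
Consequently $\chi_k\le347\varepsilon$. Because $\alpha^*\in\mathcal C$, we get $D(u_k)\le\chi_k+\varepsilon\le348\varepsilon$.

*Step 5: passing to the population minimizer.* Let $u$ be the exact minimizer of $\Phi_k$. By (9), $\|u-u_k\|\le2r/\sqrt M$. Smoothness and $\|\nabla D\|^2\le2\beta D$ give
$$D(u)\le2D(u_k)+\beta\|u-u_k\|^2\le697\varepsilon.$$
The point $w=w^*(\hat\alpha)$ minimizes
$$\langle g_{A_k},\cdot-a\rangle+D_{A_k}=\Phi_k+D/K-\langle e_k,\cdot-a\rangle.$$
Compare the values of this function at $w$ and $u$. By strong convexity of $\Phi_k$ and (E2),
$$\begin{aligned}\frac{D(w)-D(u)}K&\le\Phi_k(u)-\Phi_k(w)+\langle e_k,w-u\rangle\\&\le-\frac\mu4\|w-u\|^2+\|e_k\|\|w-u\|\le\frac{\|e_k\|^2}\mu\le\frac\varepsilon K.\end{aligned}$$
So $D(w)\le698\varepsilon$. Finally, (2) and (8) give
$$R(\hat\alpha)=D(w)+\langle\nabla F(a),w-a\rangle+\mathcal E(a)\le698\varepsilon+3\varepsilon+\varepsilon/2\le702\varepsilon.\qquad∎$$

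## Appendix E. Putting It Together

**Proof of Theorem 4.** For a large absolute constant $c$, set
$$\sigma_1=c\sqrt{\mathcal G}\Big(\frac1{\sqrt\Lambda}+\frac{K\ell}\Lambda\Big),\qquad\sigma_2=2c\sqrt{\frac{\mathcal GK\ell}\Lambda}.$$
Since $1\le K\ell\le\Lambda$, we have $\sigma_1\le\sigma_2$. Both are at least $\sqrt{\mathcal G/\Lambda}$, so $H=O(L)$ for either choice.

For (a), let $\hat w=\text{Train}(\sigma_1,\delta/2)$ and $\hat\alpha=\text{Match}(\hat w,\sigma_2,\delta/2)$. By Theorems 2 and 3, the cost is $O(\Lambda/c+K\kappa^5L^2)$. This is at most $\Lambda$ when $c$ and $C$ are large enough. With probability at least $1-\delta$, we have $\mathcal E(\hat w)\le\sigma_1^2/(2\mu)$ and $R(\hat\alpha)\le702\sigma_2^2/\mu$.

For (b), run uniform Train with $\sigma_2$ in place of $\sigma_1$, and add the query counts in Theorems 2 and 3. ∎

**Proof of Corollary 1.** Run Algorithm 1 with failure probability $\delta/2$ and
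$$\varepsilon=c\,\frac{\kappa\mathcal G}\mu\Big(\frac1\Lambda+\frac{K^2\ell^2}{\Lambda^2}\Big).$$
By Theorem 1, this costs at most $\Lambda/2$. On success, its output satisfies $\mathcal E(\hat w)\le\varepsilon$ and $\|\nabla F(\hat w)\|^2\le2\beta\varepsilon$.

Run only step 1 of Match$(\hat w,\sigma,\delta/2)$, with $\sigma^2=2\beta\varepsilon+\sigma_2^2$, and return any $\hat\alpha\in\mathcal C$. This costs at most $\Lambda/2$ and makes no queries. By (8), $\|w^*(\hat\alpha)-w^*\|\le4\sigma/\mu$, so smoothness gives $R(\hat\alpha)\le8\kappa\sigma^2/\mu$. Since $\kappa^2K\ell\le\Lambda$, we have $\sigma^2=O(\mathcal G(K\ell+\kappa^2)/\Lambda)$. ∎

## Appendix F. Lower Bounds

**Lemma 3.** Let $V$ be uniform on a sphere centered at the origin of $\mathbb R^n$. If $\hat V$ is computed from at most $Q\le n/4$ adaptive linear measurements of $V$, then $\Pr(\|\hat V-V\|^2\ge\|V\|^2/2)\ge1/4$.

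*Proof.* Fix the internal randomness. We may assume that exactly $Q$ measurements are made, along orthonormal directions. By induction, given the answers so far, the unmeasured component $V^\perp$ is uniform on a sphere in the orthogonal complement of the measured directions. The answers therefore have the law of the first $Q$ coordinates of $V$, and their expected sum of squares is $Q\|V\|^2/n$.

By Markov's inequality, $\|V^\perp\|^2\ge\|V\|^2/2$ with probability at least $1/2$. This event is determined by the answers. Given the answers, symmetry yields $\langle\hat V,V^\perp\rangle\le0$ with probability at least $1/2$, and then $\|\hat V-V\|\ge\|V^\perp\|$. ∎

**Proof of Theorem 5.** Use the loss
$$f(w;z)=\tfrac\mu2\|w\|^2-\tfrac{\sqrt{\mathcal G}}2\langle z,w\rangle,\qquad\|z\|\le1.$$
It satisfies Assumptions 2 and 3, and $\mathcal E(0)\le\mathcal G/(8\mu)$. Rescale so that $\mu=1$ and $\mathcal G=4$; losses are then in units of $\mathcal G/(4\mu)$. Now $w^*(\alpha)$ is the mean of $p^{(\alpha)}$, and $\mathcal E(w)=\frac12\|w-w^*\|^2$. A query is a linear measurement of $w^*$.

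In each part we choose a random instance, so the bound holds for some fixed instance. We will use
$$\tfrac14e^{-2\theta\Lambda/K}\ge\tfrac14\delta^{1/4}>\delta.\tag{10}$$

*(a)* Let $z\in\{-1,1\}$, and choose $I$ uniformly from $\{1,\dots,K\}$. Source $I$ is the target and has mean $\sqrt\theta$. All other sources have mean zero. The function $F$ does not depend on $I$, and $R(\hat\alpha)\ge\theta/8$ on the event $U=\{\hat\alpha_I\le1/2\}$.

Let $P$ be the joint law of $I$ and the run. Let $P_0$ be the same law when every source has mean zero but the oracle is unchanged. Under $P_0$ the run is independent of $I$. Hence $P_0(U)\ge1/2$, and source $I$ is sampled at most $\Lambda/K$ times in expectation.

Each such sample contributes $-\frac12\log(1-\theta)\le\theta$ to the relative entropy. By the chain rule and data processing,
$$\frac{\theta\Lambda}K\ge\mathrm{KL}(P_0\|P)\ge\frac12\log\frac1{P(U)}-\log2.$$
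So $P(U)>\delta$ by (10).

*(b), the term $\theta^2$.* Take $m=5\Lambda$. Choose $I$ uniformly and, independently, a uniform unit vector $u$. Source $I$ is the target. It emits $u$ with probability $\theta$, and zero otherwise. Every other source emits zero. Thus $w^*=\theta u$.

Consider the run in which every sample is zero and the oracle answers truthfully. This run is independent of $I$. By Lemma 3, it ends with $\mathcal E(\hat w)\ge\theta^2/4$ with probability at least $1/4$.

Suppose it samples source $i$ exactly $T_i$ times. Given $u$ and the internal randomness, the real run coincides with it with probability
$$\frac1K\sum_i(1-\theta)^{T_i}\ge(1-\theta)^{\Lambda/K}\ge e^{-2\theta\Lambda/K},$$
by Jensen's inequality. Now apply (10).

*(b), the term $1/\Lambda$.* Choose a uniformly random orthonormal family of $2\Lambda$ vectors in $\mathbb R^{5\Lambda}$. Let every source be uniform on this family, so that knowing $\alpha^*$ is of no use.

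Reveal in advance the indices of all $\Lambda$ draws, together with $\Lambda$ of the vectors, including all those drawn. The remaining vectors contribute to $w^*$ a vector $V$ with $\|V\|^2=1/(4\Lambda)$. It is uniform on a sphere in a known subspace of dimension $4\Lambda$. Lemma 3 gives $\mathcal E(\hat w)\ge1/(16\Lambda)$ with probability at least $1/4>\delta$.

*(c)* Let source $i$ be the point mass at the $i$th standard basis vector of $\mathbb R^K$, so that $w^*(\alpha)=\alpha$. Let $\alpha^*=\mathbf 1/K+V$, with $V$ uniform on the sphere of radius $1/K$ in $\mathbf 1^\perp$. Then $\alpha^*\in\triangle$, and training samples carry no information about $V$. Lemma 3 gives $R(\hat\alpha)\ge1/(4K^2)$ with probability at least $1/4$. ∎

## Appendix G. Scaling of the Tree-Search Bound

**Proof of Proposition 1.** In [1], $\rho_2=(\sqrt3/2)^{1/(K-1)}$, and each cell at height $h$ occupies a fraction $2^{-h}$ of the simplex. Let $\mathcal N_h$ count the cells at height $h$ that contain a mixture of regret at most $3\nu_2\rho_2^h$. The near-optimality dimension is the infimum of those $d$ for which $\mathcal N_h\le C'\rho_2^{-dh}$ holds for some $C'$ and all $h$.

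For any $\alpha\in\triangle$, the loss of the mixture $(1-t)\alpha^*+t\alpha$ has gradient norm at most $t\sqrt{\mathcal G}$ at $w^*$. Its minimizer is therefore within $t\sqrt{\mathcal G}/\mu$ of $w^*$, and its regret is at most $\kappa\mathcal Gt^2/(2\mu)$. These mixtures fill a fraction $t^{K-1}$ of the simplex.

Take $t=c_1\rho_2^{h/2}$, where $c_1\in(0,1]$ is small enough and independent of $h$. Since $2\ge(2/\sqrt3)^{9/2}$,
$$\mathcal N_h\ge c_1^{K-1}\,2^h(\sqrt3/2)^{h/2}\ge c_1^{K-1}\rho_2^{-4(K-1)h}.$$
Hence $d\ge4(K-1)$.

The bound in [1, Theorem 3] is $4\nu_2\rho_2^{h'}$. Here $h'$ is the least $h$ with
$$\sum_{l\le h}2C'\lambda(l)\rho_2^{-dl}>\Lambda-2\lambda(h+1),$$
and $\lambda(l)\ge1$ is the number of SGD steps per node. If $h'=0$, the claim is immediate. Otherwise, minimality gives $\mathcal N_{h'-1}\le\Lambda$, so
$$\rho_2^{h'}\ge\rho_2\,c_1^{1/4}\,\Lambda^{-1/(4(K-1))}.\qquad∎$$
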